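# Which Rewards Escape the $T^{2/3}$ Barrier in Online Sequential Testing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Online Testing Problem of Chen and Al Kontar, an agent runs costly tests on each of $T$ subjects and then makes a decision whose reward it may never see. They exhibit a reward with minimax regret $\Omega(T^{2/3})$ and an entropy objective with regret $\tilde O(\sqrt T)$. We determine how far the faster rate extends.

Consider a finite product outcome set with at least two nonconstant tests, or binary tests on any outcome set with at least three points. A reward admits regret $o(T^{2/3})$ at all test costs if and only if it is equivalent to the sum of an observed payoff, a term the agent cannot influence, and a multiple of the logarithmic score. The regret is then $O(\sqrt T)$. The decision set is arbitrary, and no smoothness is assumed.

For three or more Gaussian tests, we classify all nonconstant smooth criteria of the posterior covariance. At the worst costs, exactly three rates occur: $\sqrt T$ for entropy, $T^{2/3}/(\log T)^{1/3}$ for a multiple of entropy plus a nonzero linear term, and $T^{2/3}$ for everything else. Squared-error imputation has the intermediate rate, which no agent can attain without adapting its tests within a subject.

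## 1. Introduction

An agent who skips a test saves its cost, but loses the chance to learn whether skipping was wise. Chen and Al Kontar (2025) formalize this tension as the **Online Testing Problem** (OTP). They construct a reward for which every algorithm has regret $\Omega(T^{2/3})$, and they match this rate up to logarithms by Explore-Then-Commit (ETC). They also show that a Gaussian entropy objective can be learned with regret $\tilde O(\sqrt T)$. These examples leave open which other objectives allow an improvement on $T^{2/3}$. We answer this question with lower bounds that apply to all rewards outside an explicit family.

### 1.1 Motivating Applications

Each of the three applications in that work involves a choice of reward.

**Quality control.** A part is passed or failed. The known lower bound relies on a test that is never worth its cost, so one might hope for faster learning when tests are cheap.

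**Medical diagnosis.** A clinician may report probabilities, to be judged by the Brier score or the logarithmic score. Both scores are smooth and strictly concave, so one might expect them to behave alike.

**Environmental monitoring.** Sensors may be chosen to reduce either the entropy or the mean squared error at the unmonitored sites. One might expect these two standard criteria to be equally easy to learn.

All three expectations turn out to be false.

### 1.2 Brief Problem Description

Subject $t\in[T]$ has a hidden vector $x^{(t)}\in\mathcal X\subseteq\mathbb R^d$, drawn i.i.d. from an unknown distribution. Test $i$ costs $c_i$ and reveals coordinate $i$. The agent performs tests one at a time, stops with a set $S$ of performed tests, and takes a decision $y$. It earns $f(x^{(t)},y)-c(S)$, where $c(S)=\sum_{i\in S}c_i$, but it observes only $x^{(t)}_S$. The agent knows $\mathcal X$, $f$, $c$ and $T$.

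Regret is the expected shortfall relative to a clairvoyant who knows the distribution. We write $R_T^*(c)$ for the minimax regret. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on all known data except $T$, and lower bounds hold for all sufficiently large $T$.

### 1.3 Related Literature

The OTP is a partial monitoring game, and the argument behind $T^{2/3}$ lower bounds in such games goes back to Cesa-Bianchi et al. (2006). Finite games have regret $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$, and local observability separates the two middle cases (Bartók et al. 2014, Lattimore and Szepesvári 2019). Kirschner et al. (2023) extend the classification to linear games with finitely many actions and leave continuous actions open. Lattimore (2022) constructs games with infinitely many outcomes that have a continuum of rates. These classifications examine one game at a time and cover neither arbitrary decision sets nor adaptive testing of Gaussian vectors.

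For online regression with paid noisy features, Merlis et al. (2025) obtain the rates $\sqrt T$ and $T^{2/3}$ under squared loss, and Kim et al. (2026) treat logistic loss. There the loss is fixed, whereas we classify the losses themselves.

We reduce the regret question to functional equations that have a history of their own. That the chain rule characterizes entropy is Faddeev's theorem (see Leinster 2021, Section 2.5). Baudot and Bennequin (2015) and Vigneaux (2017) prove versions for a fixed family of partitions under nondegeneracy conditions. Our Lemma 5 is another such version, whose proof adapts an argument about modules from Gallai (1967). Jiao et al. (2015) characterize logarithmic loss by a data processing axiom. The equation in Lemma 8 is the one by which Geiger and Heckerman (2002) characterize the Wishart distribution; we give a local proof. Finally, Wang et al. (2019) show that selecting extreme Gaussian covariates reduces regression variance by a logarithmic factor, and Algorithm 2 uses this idea. To our knowledge, the resulting regret classifications are new.

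### 1.4 Main Results and Contributions

1. **A lower bound for every reward outside one family.** On irreducible outcome sets, every reward that is not *entropic* has regret $\Omega(T^{2/3})$ on a positive-measure set of costs (Theorem 1). Both terms are defined in Section 2.

2. **Cheap tests do not help.** With finitely many decisions and no ties, the regret is $\Theta(T^{2/3})$ unless the cheapest test alone determines the best decision (Theorem 2).

3. **The exception is real.** Entropic rewards have regret $O(\sqrt T)$ at every cost (Theorem 3). They include the logarithmic score, although it depends on the missing entries.

4. **A Gaussian trichotomy.** The worst-case rate of a smooth criterion is $\sqrt T$, $T^{2/3}/(\log T)^{1/3}$ or $T^{2/3}$, up to constants (Theorem 4). For squared-error imputation, ETC is suboptimal by an unbounded factor (Theorem 5).

## 2. The General Online Testing Problem

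### 2.1 Formulation

In this section $\mathcal X$ is finite, the unknown distribution $p$ on $\mathcal X$ is arbitrary, and $c\in(0,\infty)^d$. A state $s$ records the set $S(s)$ of performed tests and their outcomes. The nonempty set of points consistent with $s$ is $\mathcal X_s$, and the initial state is $\varnothing$.

In state $s$ the agent may choose from a nonempty decision set $\mathcal Y_s$, which never shrinks when a test is added. The original OTP has $\mathcal Y_s=\mathcal Y$. Growing sets also cover observed payoffs, such as keeping the best item inspected so far. We assume only that $f$ is real-valued and bounded above.

The sets $\{x\in\mathcal X:x_i=v\}$ are the *blocks* of test $i$. A *module* is a nonempty subset of $\mathcal X$ that, for each test, either lies in one block or is a union of blocks.

**Definition 1.** The set $\mathcal X$ is *irreducible* if $|\mathcal X|\ge3$ and its only modules are the singletons and $\mathcal X$.

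Every $\mathcal X\subseteq\{0,1\}^d$ with at least three points is irreducible: some test varies on any nonsingleton module, so the module contains both blocks of that test. Every product set with at least two nonconstant tests is also irreducible. There a nonsingleton module contains a whole block of one test, so it meets, and hence contains, every block of another.

### 2.2 Clairvoyant Policy

For a nonnegative vector $p$ indexed by $\mathcal X$, put
$$G_s(p)=\sup_{y\in\mathcal Y_s}\sum_{x\in\mathcal X_s}p_xf(x,y).$$
This function is finite, convex, positively homogeneous and lower semicontinuous. In particular, it is continuous along segments.

A *tree* $\tau$ is a deterministic rule for choosing the next test or stopping. Let $W_\tau(p)$ be the sum of $G_s(p)$ over its leaves, and let $n_\tau(p)\in[0,1]^d$ list the probability that it performs each test. The clairvoyant's value is
$$V(p)=\max_\tau\{W_\tau(p)-\langle c,n_\tau(p)\rangle\}.$$

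If $f$ is bounded, a plug-in policy built from $N$ fully tested subjects loses $O(N^{-1/2})$ per subject in expectation. Thus ETC gives $R_T^*(c)=O(T^{2/3})$.

### 2.3 Missing Data and the Value of Information

The value of performing all tests in $A\subseteq[d]$ is
$$I_A(p)=\sum_{s:S(s)=A}G_s(p)-G_\varnothing(p).$$
Call $A$ *self-evaluating* if, among distributions of full support, $I_A(p)$ depends only on the law of $x_A$. Repeating such a set of tests reveals what it is worth.

**Definition 2.** The reward is *entropic* if there are functions $g,h$ and a constant $\lambda\ge0$ such that, for all $s$ and $p$,
$$G_s(p)=\sum_{x\in\mathcal X_s}p_x\Big(g(s)+h(x)+\lambda\log\frac{p_x}{p(\mathcal X_s)}\Big).\tag{1}$$

Here $g(s)$ is an observed payoff, $h(x)$ is beyond the agent's influence, and the last term is the logarithmic score of the posterior. For an entropic reward, $I_A$ equals $\mathbb E g(s)-g(\varnothing)$ plus $\lambda$ times the entropy of $x_A$. Hence every set is self-evaluating.

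### 2.4 Minimax Lower Bounds

**Theorem 1.** *Let $\mathcal X$ be irreducible. If the reward is not entropic, there is a nonempty open set of positive cost vectors on which $R_T^*(c)=\Omega(T^{2/3})$ for almost every $c$.*

The proof has two steps. If some $A$ is not self-evaluating, suitable costs create a tie between two policies that use only tests in $A$, and only a suboptimal test outside $A$ can resolve it. If every set is self-evaluating, the Hessian of $G_\varnothing$ must be a multiple of the Hessian of entropy. Complete proofs of all results are in the Appendix.

Theorem 1 chooses the costs. For finitely many decisions this is unnecessary.

**Theorem 2.** *Let $\mathcal X$ be any finite set and let $\mathcal Y_s=\mathcal Y$ be finite. Suppose each $x$ has a unique best decision $y_x$, and test $1$ is nonconstant and strictly cheaper than every other test. If $y_x$ is not a function of $x_1$, then $R_T^*(c)=\Theta(T^{2/3})$.*

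For example, this applies to the imputation reward $f(x,y)=\mathbf 1\{x=y\}$ simulated by Chen and Al Kontar, at every positive cost vector with a unique smallest entry.

### 2.5 Methodology: Estimate, Then Run a Bandit

Suppose the agent forecasts with a fixed estimate $\hat p$. Its logarithmic score in state $s$ is $\log\hat p_x-\log\hat p(\mathcal X_s)$. The first term is the same for all trees, and the second is observed. Choosing a tree is therefore a bandit problem.

**Algorithm 1** (entropic rewards).

1. Fully test $N=\lceil\sqrt T\rceil$ subjects, taking a fixed decision from $\mathcal Y_\varnothing$. If $x$ occurs $N_x$ times, set $\hat p_x=(N_x+1)/(N+|\mathcal X|)$.
2. For each state $s$, choose $\hat y_s\in\mathcal Y_s$ such that $f(x,\hat y_s)$ is within $1/T$ of $g(s)+h(x)+\lambda\log(\hat p_x/\hat p(\mathcal X_s))$ for all $x\in\mathcal X_s$.
3. Run the bandit algorithm of Lemma 2 with the trees as arms. On reaching a leaf $s$, take $\hat y_s$ and report the payoff $\rho(s)=g(s)-\lambda\log\hat p(\mathcal X_s)-c(S(s))$.

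**Theorem 3.** *For an entropic reward on any finite $\mathcal X$, Algorithm 1 is well defined and has regret $O(\sqrt T)$ for every $c$. If $\lambda>0$ and $|\mathcal X|\ge2$, then $R_T^*(c)=\Theta(\sqrt T)$ whenever all costs are sufficiently large.*

**Corollary 1.** *Let $\mathcal X$ be irreducible and $\mathcal Y_s=\mathcal Y$.*

*(a) For bounded $f$, either $R_T^*(c)=0$ for all $c$ and $T$, or $R_T^*(c)=\Theta(T^{2/3})$ on a positive-measure set of costs.*

*(b) Among proper scoring rules for full-support forecasts $y$ of $x$, only the rules $f(x,y)=h(x)+\lambda\log y(x)$ have regret $o(T^{2/3})$ at all costs.*

In particular, the Brier score has worst-case regret $\Theta(T^{2/3})$. The absence of intermediate rates comes from the interaction between tests, as the next example shows.

**Example 1.** Take one test, $\mathcal X=\{-1,1\}$, $\mathcal Y=[-1,1]$ and $f(x,y)=xy-|y|^\beta/\beta$, where $1<\alpha<2$ and $1/\alpha+1/\beta=1$. The regret is $O(T^{2/(2+\alpha)})$ at every cost, and this is tight at $c=1$. Thus every exponent in $(1/2,2/3)$ occurs when irreducibility is dropped.

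## 3. Online Cost-sensitive Gaussian Sampling

### 3.1 Problem Formulation

Fix any $0<a<b$. Let $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and lies in $\mathcal D=\{\Sigma:aI\prec\Sigma\prec bI\}$. The covariance of $x_{S^c}$ given $x_S$ is
$$\Sigma^S=\big((\Sigma^{-1})_{S^cS^c}\big)^{-1}.$$
As $\Sigma$ ranges over $\mathcal D$, it ranges over all symmetric matrices with spectrum in $(a,b)$.

A *criterion* is a known family of $C^2$ functions $\Phi_S$ on the positive definite matrices indexed by $S^c$, with $\Phi_{[d]}$ a constant. Stopping with the set $S$ is worth
$$r_\Sigma(S)=-\Phi_S(\Sigma^S)-c(S).$$
The regret is $\mathbb E\sum_t[\max_Sr_\Sigma(S)-r_\Sigma(S_t)]$, where $S_t$ is the set tested on subject $t$. The agent may adapt its tests within a subject. We call it *nonadaptive* if it chooses $S_t$ using earlier subjects only.

Here we allow $c\in\mathbb R^d$, because criteria such as differential entropy shift by a constant per test when units change. If every additional test strictly lowers the criterion, all costs in our lower bounds can be taken positive.

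### 3.2 Three Types of Criteria

Consider the criteria that satisfy, for all $S$ and all $\Gamma$ with spectrum in $(a,b)$,
$$\Phi_S(\Gamma)=\lambda\log\det\Gamma+\operatorname{tr}(L_{S^cS^c}\Gamma)+\beta_S,\tag{2}$$
where $\lambda,\beta_S\in\mathbb R$ and $L$ is a symmetric $d\times d$ matrix. We exclude the constant case $\lambda=0$, $L=0$, which has zero regret.

- **Type I** consists of the criteria (2) with $L=0$. By the chain rule (Shewry and Wynn 1987), it contains the entropy sampling problem of Chen and Al Kontar.
- **Type II** consists of the criteria (2) with $L\ne0$. It contains the mean squared error $\operatorname{tr}\Gamma$.
- **Type III** consists of all criteria not of the form (2). An example is $-\det(I+\Gamma)^{-1/2}$, which arises from the bounded reward $f(x,y)=e^{-\|x-y\|^2/2}$.

### 3.3 Exploring in the Tails

Let $B_S=\Sigma_{[d],S}\Sigma_{SS}^{-1}$ be the matrix of regression coefficients of $x$ on $x_S$. Under (2), $r_\Sigma(S)$ equals $\psi_S(B_S,\Sigma_{SS})$ plus a term independent of $S$, where
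$$\psi_S(B,Q)=\lambda\log\det Q+\operatorname{tr}(LBQB^\top)-\beta_S-c(S),\qquad \psi_\varnothing=-\beta_\varnothing.$$
Playing $S$ reveals $\Sigma_{SS}$, so extra tests are needed only to learn $B_S$. They are most informative on subjects whose $x_S$ is extreme.

**Algorithm 2** (Type II). Put $\xi=\sqrt{(a/24)\log T}$ and $n=\lceil(T/\xi)^{2/3}\rceil$. Project all sample covariances, in Frobenius norm, onto the matrices with spectrum in $[a,b]$.

1. Fully test $\lceil T^{3/5}\rceil$ subjects and form their sample covariance $\tilde\Sigma$. Let $\mathcal C$ contain the sets that maximize $r_{\tilde\Sigma}$ to within $T^{-1/4}$.
2. For each nonempty $S\in\mathcal C$, test $S$ on $\lceil T^{3/4}\rceil$ new subjects, and let $\hat Q_S$ be their sample covariance. For each $j\in S$, perform all remaining tests on the first $n$ of these subjects that satisfy $\|x_S-\xi e_j\|\le1$. Let column $j$ of $Z$ be the average of those $n$ vectors, and put $\hat B_S=ZZ_{SS}^{-1}$.
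3. Commit to a maximizer of $\psi_S(\hat B_S,\hat Q_S)$ over $\mathcal C$. If some quota in step 2 was not filled, commit arbitrarily.

### 3.4 Theory and Proof Sketch

**Theorem 4.** *Let $d\ge3$, and define $\omega_T$ by the type of the criterion:*

| Type | I | II | III |
|---|---|---|---|
| $\omega_T$ | $\sqrt T$ | $T^{2/3}/(\log T)^{1/3}$ | $T^{2/3}$ |

*Then $R_T^*(c)=O(\omega_T)$ for every $c$, and $R_T^*(c)=\Omega(\omega_T)$ on a nonempty open set of costs. For Type II, nonadaptive agents have minimax regret $\Omega(T^{2/3})$ on that set.*

The value of a set of tests can depend on three things: the covariance of those tests, the regression of the other tests on them, and the residual covariance. The first is observed for free. The second requires extra tests, whose efficiency can be raised by a factor of order $\log T$ and no more. For the third, selecting subjects gives no gain. A functional equation shows that only the criteria (2) avoid dependence on the residual covariance.

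The intermediate rate also holds in an OTP with actual decisions, over an explicit range of costs.

**Theorem 5.** *Let $d\ge2$, $\mathcal Y=\mathbb R^d$ and $f(x,y)=-\|x-y\|^2$, with $\Sigma\in\mathcal D$. Whenever $a<\min_ic_i<b$,*
$$R_T^*(c)=\Theta\big(T^{2/3}/(\log T)^{1/3}\big).$$
*Nonadaptive agents, including ETC, have minimax regret $\Omega(T^{2/3})$.*

The clairvoyant gains nothing here from adapting within a subject. The learner must adapt to achieve the optimal rate.

## 4. Conclusion

On irreducible outcome sets, the $\sqrt T$ rate extends at all costs to observed payoffs and the logarithmic score, and to nothing else. Among Gaussian criteria, only entropy has this rate at all costs, and linear criteria improve on $T^{2/3}$ by exactly $(\log T)^{1/3}$. These results concern the dependence on $T$, and we have not optimized the constants. Theorems 1 and 4 classify rewards by their worst costs. A classification at each fixed cost vector with infinitely many decisions remains open.

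## Appendix: Proofs of Theorems

Throughout, $C$, $\gamma$ and $\kappa$ denote positive constants independent of $T$ and $\epsilon$. Histories include the agent's random seed.

### A.1 Two Standard Tools

**Lemma 1.** *Suppose the regrets of an agent on two instances are $R^\pm=\mathbb E_\pm\sum_t\Delta_t^\pm$, where the $\Delta^\pm_t\ge0$ are functions of the history with $\Delta_t^++\Delta_t^-\ge J$. If $P_\pm$ are the laws of the history, then*
$$R^++R^-\ge\tfrac12TJe^{-\mathrm{KL}(P_+\|P_-)}.$$

*Proof.* The sum is at least $TJ\int\min(dP_+,dP_-)$. This integral is at least $\frac12e^{-\mathrm{KL}(P_+\|P_-)}$ by the Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6). ∎

**Lemma 2.** *Consider a stochastic bandit with $k$ arms whose payoffs have fourth moments at most $m$. Pull each arm once. Then always pull an arm maximizing its sample mean plus $w_n=T^{1/4}n^{-3/4}$, where $n$ is its number of pulls. Over at most $T$ rounds, the regret is at most $Ck(1+m)\sqrt T$ for an absolute constant $C$.*

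*Proof.* Let $\hat\mu_{i,n}$ be the mean of the first $n$ payoffs of arm $i$, and put $Z=\max_{i,\,n\le T}(|\hat\mu_{i,n}-\mu_i|-w_n)_+$. Doob's $L^4$ inequality gives
$$\mathbb E\max_{2^j\le n<2^{j+1}}|\hat\mu_{i,n}-\mu_i|^4\le Cm4^{-j}.$$
Since $(z-w)_+\le z^4/w^3$ for $z\ge0$,
$$\mathbb EZ\le CkmT^{-3/4}\sum_{j\le\log_2T}2^{j/4}=O(kmT^{-1/2}).$$
An arm chosen after $n\ge1$ pulls has gap at most $2w_n+2Z$, and $\sum_{n\le T}w_n\le4\sqrt T$. The first pulls cost at most $2km^{1/4}$. Summing proves the claim. ∎

### A.2 Proof of Theorem 1

Let $u\in\mathbb R^{\mathcal X}$ have sum zero. Call a tree *blind to $u$* if $u(\mathcal X_s)=0$ at each of its leaves.

**Lemma 3.** *Suppose $p$ has full support and every optimal tree at $p$ is blind to $u$. Put $J(\epsilon)=V(p+\epsilon u)+V(p-\epsilon u)-2V(p)$. Then, for all small $\epsilon>0$ and all $T$,*
$$R_T^*(c)\ge\kappa\min\{\epsilon^{-2},\,TJ(\epsilon)\}.$$
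*In particular, if $\liminf_{\epsilon\downarrow0}J(\epsilon)/\epsilon>0$, then $R_T^*(c)=\Omega(T^{2/3})$.*

*Proof.* Put $p_\pm=p\pm\epsilon u$. Given the past, the agent's behavior on a subject is a tree with a decision at each leaf. Let $r\in\mathbb R^{\mathcal X}$ be its vector of net rewards. Its two gaps $V(p_\pm)-\langle r,p_\pm\rangle$ sum to at least $J(\epsilon)$, since $\langle r,p\rangle\le V(p)$.

Let $N$ count the subjects on which the tree is not blind. By continuity, such a tree has gap at least $\gamma$ at $p_+$, so $R^+\ge\gamma\mathbb E_+N$. A blind tree gives observations with the same law under both instances. The chain rule therefore yields
$$\mathrm{KL}(P_+\|P_-)\le\mathrm{KL}(p_+\|p_-)\,\mathbb E_+N\le C\epsilon^2\mathbb E_+N.$$
If $\mathbb E_+N\ge\epsilon^{-2}$, the bound follows from $R^+\ge\gamma\mathbb E_+N$. Otherwise it follows from Lemma 1. For the last claim, take $\epsilon=T^{-1/3}$. ∎

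**Lemma 4.** *If some $A$ is not self-evaluating, then $R_T^*(c)=\Omega(T^{2/3})$ for almost every $c$ in a nonempty open subset of $(0,\infty)^d$.*

*Proof.* Choose full-support distributions $p^0,p^1$ with the same law of $x_A$ and $I_A(p^0)\ne I_A(p^1)$. Put $u=p^1-p^0$ and $p^t=p^0+tu$ for $t\in[0,1]$.

*Excluding the other tests.* Fix $y_0\in\mathcal Y_\varnothing$, and take $c_j>\sup f-\min_xf(x,y_0)$ for all $j\notin A$. In any state, stopping with $y_0$ is strictly better than performing such a test. Hence optimal trees at $p^t$ use only tests in $A$. All trees using only these tests are blind to $u$, and their vectors $n_\tau=n_\tau(p^t)$ do not depend on $t$.

*Finding a tie.* Let $v_t(c_A)$ be the maximum of $W_\tau(p^t)-\langle c,n_\tau\rangle$ over these trees. It is continuous and piecewise affine in $c_A\in[0,\infty)^A$. Free tests never hurt, because decision sets do not shrink. Thus $v_t(0)=G_\varnothing(p^t)+I_A(p^t)$. When all costs are large, $v_t=G_\varnothing(p^t)$.

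It follows that $v_1-v_0$ is not constant. So there is a nonempty open set $O\subset(0,\infty)^A$ on which $v_0$ and $v_1$ are affine with different gradients. For $c_A\in O$, the optimal trees at $p^0$ and at $p^1$ have different vectors $n_\tau$.

For each vector $n$, consider the closed set of $t$ at which some tree with $n_\tau=n$ is optimal. These finitely many sets cover $[0,1]$, and at least two are nonempty. By connectedness, two intersect. Hence at some $t$ there are optimal trees $\tau,\tau'$ with $n_\tau\ne n_{\tau'}$.

*The tie is a kink.* The function $w(t)=W_\tau(p^t)-W_{\tau'}(p^t)$ is Lipschitz on a neighborhood of $[0,1]$. At the tie, $w(t)=\langle c,n_\tau-n_{\tau'}\rangle$. A Lipschitz function of one variable maps the set where its derivative is zero or undefined to a null set. There are finitely many pairs of trees, so for almost every $c_A\in O$ the derivative $w'(t)$ exists and is nonzero at the tie.

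Label the trees so that $w'(t)>0$. Bound $V$ below using $\tau$ at $t+\epsilon$ and $\tau'$ at $t-\epsilon$. Convexity of $W_{\tau'}$ then gives $J(\epsilon)\ge w(t+\epsilon)-w(t)$, and Lemma 3 applies at $p^t$. ∎

**Lemma 5.** *If $\mathcal X$ is irreducible and every set is self-evaluating, then the reward is entropic.*

*Proof.* By homogeneity, the hypothesis extends to the open positive orthant. We work there, with derivatives taken in the sense of distributions. Write $G=G_\varnothing$, $|p|=\sum_xp_x$, and $m_{xx'}=\partial_x\partial_{x'}G$ for $x\ne x'$.

Suppose $x_i\ne x_i'$. No $G_s$ with $S(s)=\{i\}$ involves both $p_x$ and $p_{x'}$, so $m_{xx'}=-\partial_x\partial_{x'}I_{\{i\}}$. The hypothesis gives $\partial_zI_{\{i\}}=\partial_{z'}I_{\{i\}}$ whenever $z_i=z'_i$. Therefore, when $x_i\ne x'_i$:

- (i) $m_{zx'}=m_{xx'}$ whenever $z_i=x_i$;
- (ii) $\partial_zm_{xx'}=\partial_{z'}m_{xx'}$ whenever $z_i=z'_i$.

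*Step 1: each mixed derivative defines a connected graph.* Fix $m=m_{xx'}$, and join $z$ to $z'$ when $m_{zz'}=m$. Let $\mathcal U$ be the component containing $x$ and $x'$. Suppose test $i$ varies on $\mathcal U$, and take one of its blocks that meets $\mathcal U$. Some edge of $\mathcal U$ leaves this block, so by (i) the whole block lies in $\mathcal U$. Thus $\mathcal U$ is a module, and irreducibility gives $\mathcal U=\mathcal X$.

*Step 2: $\partial_zm$ does not depend on $z$.* Group the points $z$ into classes according to $\partial_zm$. By Step 1, every nonconstant test separates the endpoints of some edge. By (ii), each class is then a union of blocks of every nonconstant test. Hence every nonempty union of classes is a module. If there were several classes, all would be singletons, and two of them would form a module of size $2<|\mathcal X|$. So there is one class.

*Step 3: solving for $G$.* Differentiating Euler's identity $\sum_zp_z\partial_zG=G$ twice gives $\sum_zp_z\partial_zm=-m$. By Step 2, $\partial_z(|p|m)=0$ for all $z$. Hence $m_{xx'}=-\lambda_{xx'}/|p|$ for a constant $\lambda_{xx'}$. For distinct $x,x',z$, the identity $\partial_zm_{xx'}=\partial_xm_{zx'}$ gives $\lambda_{xx'}=\lambda_{zx'}$. All these constants therefore equal one number $\lambda$.

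The function $G(p)-\lambda\sum_xp_x\log(p_x/|p|)$ is homogeneous and has zero mixed second derivatives. Differentiating Euler's identity once shows that its pure second derivatives vanish too. It therefore equals $\sum_xp_xh(x)$ for some $h$. Convexity of $G$ gives $\lambda\ge0$.

*Step 4: the other states.* Put
$$\tilde G_s(p)=G_s(p)-\sum_{x\in\mathcal X_s}p_x\Big(h(x)+\lambda\log\frac{p_x}{p(\mathcal X_s)}\Big).$$
By Step 3, with sums over the states satisfying $S(s)=A$,
$$\sum_s\tilde G_s(p)=I_A(p)+\lambda\sum_sp(\mathcal X_s)\log\frac{p(\mathcal X_s)}{|p|}.$$
The right side depends only on the masses $p(\mathcal X_s)$. Redistributing mass inside one $\mathcal X_s$ shows that $\tilde G_s$ depends only on $p(\mathcal X_s)$. By homogeneity, it equals $g(s)p(\mathcal X_s)$ for some $g(s)$. This is (1) on the open orthant, and continuity along segments extends it to the boundary. ∎

If the reward is not entropic, Lemma 5 gives a set that is not self-evaluating. Lemma 4 then proves Theorem 1. ∎

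### A.3 Proof of Theorem 2

ETC gives the upper bound. For the lower bound, choose $w,w'$ with $w_1=w'_1$ and $y_w\ne y_{w'}$, and choose $v$ with $v_1\ne w_1$. Restricting $\mathcal X$ to $\{v,w,w'\}$ cannot increase the minimax regret. The distributions now form a triangle, on which $V$ is the maximum of finitely many linear functions.

Write $f_y=f(\cdot,y)$ and $u=e_w-e_{w'}$. Assuming that the lower bound fails, we show that
$$\langle f_{y_w}-f_{y_v},u\rangle=0.\tag{3}$$
This is immediate if $y_w=y_v$, so suppose otherwise.

The distributions at which it is optimal to take $y_v$ without testing form a convex polygon. It contains a neighborhood of the vertex $v$ in the triangle, and it excludes $w$. Hence it meets the side $[v,w]$ in a segment $[v,p^0]$, with $p^0$ strictly between $v$ and $w$. Let $E$ be its other edge at $p^0$, which enters the interior of the triangle.

Let $\pi$ be the policy that performs test 1, takes $y_v$ if $x_1=v_1$, and takes $y_w$ otherwise. At $p^0$ it always takes the best decision and pays only $c_1$. Every other deterministic policy that performs a test is strictly worse at $p^0$, and hence also near $p^0$.

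Take $p$ in the relative interior of $E$, near $p^0$. Locally, $V$ equals $\langle f_{y_v},\cdot\rangle$ on one side of $E$ and strictly exceeds it on the other. By piecewise linearity, $J(\epsilon)\ge\kappa\epsilon$ for small $\epsilon$ in any fixed direction that crosses $E$.

If $\pi$ were not optimal at $p$, the only optimal tree would be the empty one. That tree is blind to every direction, so Lemma 3 would give the lower bound. Thus $\pi$ is optimal at all such $p$. If $u$ crossed $E$, Lemma 3 would again apply, since both optimal trees are blind to $u$. Thus $E$ is parallel to $u$.

We conclude that $\pi$ ties with the immediate decision $y_v$ along a segment parallel to $u$. Their values have derivatives $\langle f_{y_w},u\rangle$ and $\langle f_{y_v},u\rangle$ along $u$, which proves (3).

The same argument applies to $w'$. Subtracting the two identities gives
$$[f(w,y_w)-f(w,y_{w'})]+[f(w',y_{w'})-f(w',y_w)]=0.$$
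Both brackets are positive, a contradiction. ∎

### A.4 Proofs of Theorem 3, Corollary 1 and Example 1

*The decisions $\hat y_s$ exist.* Let $y$ attain the supremum defining $G_s(\hat p)$ to within $\eta^2$. For $x\in\mathcal X_s$ and small $\eta>0$,
$$\pm\eta f(x,y)\le G_s(\hat p\pm\eta e_x)-G_s(\hat p)+\eta^2.$$
As $\eta\to0$, $f(x,y)$ therefore tends to $\partial_xG_s(\hat p)$. By (1), this is the target value in step 2.

*The upper bound.* Condition on $\hat p$, and let $\mu_\tau$ be the mean payoff $\rho(s)$ of tree $\tau$. Within $1/T$, its expected net reward is
$$\sum_xp_x\big(h(x)+\lambda\log\hat p_x\big)+\mu_\tau.$$
For an optimal tree, (1) shows that this expression equals
$$V(p)-\lambda\sum_{\text{leaves }s}p(\mathcal X_s)\,\mathrm{KL}\big(p(\cdot\mid s)\,\|\,\hat p(\cdot\mid s)\big)\ \ge\ V(p)-\lambda\,\mathrm{KL}(p\|\hat p).$$
The regret is therefore at most $O(N)+\lambda T\,\mathbb E\,\mathrm{KL}(p\|\hat p)$ plus the expected bandit regret.

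Put $k=|\mathcal X|$. The binomial bound $p_x\mathbb E[1/(N_x+1)]\le1/(N+1)$ gives $\mathbb E[p_x/\hat p_x]\le(N+k)/(N+1)$. Hence
$$\mathbb E\,\mathrm{KL}(p\|\hat p)\le\mathbb E\sum_x\frac{p_x^2}{\hat p_x}-1\le\frac{k-1}{N+1}.$$
Next, $\hat p(\mathcal X_s)\ge\hat p_x$ for $x\in\mathcal X_s$, and $(\log z)^4\le24/z$ on $(0,1]$. So the conditional fourth moments of the payoffs are at most $C\sum_xp_x/\hat p_x$, whose expectation is at most $Ck^2$. Lemma 2 now gives total regret $O(\sqrt T)$, uniformly in $p$.

*The lower bound.* At large costs, only the empty tree is optimal. At the uniform distribution, (1) gives $J(\epsilon)\ge\kappa\epsilon^2$ for any fixed $u\ne0$ with sum zero. Apply Lemma 3 with $\epsilon=T^{-1/4}$. This proves Theorem 3. ∎

*Proof of Corollary 1.* By Theorem 1 and the ETC bound, it suffices to consider entropic rewards. If $f$ is bounded, then $G_\varnothing$ is Lipschitz, so $\lambda=0$ and $G_\varnothing$ is linear. A decision that is $\eta$-optimal for the uniform distribution is then $|\mathcal X|\eta$-optimal at every $x$. Letting $\eta\to0$ gives $R_T^*=0$. For a proper scoring rule, $f(\cdot,y)$ is a subgradient of $G_\varnothing$ at $y$, so (1) gives the stated form. ∎

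*Proof of Example 1.* With $\theta=\mathbb Ex$, the value of not testing is $G(\theta)=|\theta|^\alpha/\alpha$, attained at $y=G'(\theta)$. At $c=1$ testing is never optimal. Lemma 3 at $\theta=0$, with $\epsilon=T^{-1/(2+\alpha)}$, gives the lower bound.

For the upper bound, test $N$ subjects, let $\hat\theta$ be their mean, and put $\hat y=G'(\hat\theta)$. Since $G'$ is $(\alpha-1)$-Hölder, $\hat y$ loses $O(N^{-\alpha/2})$ in expectation. Then apply Lemma 2 to two arms: taking $\hat y$ without testing, with payoff $0$, and testing and taking $y=x$, with payoff $1/\alpha-c-f(x,\hat y)$. The regret is $O(N+TN^{-\alpha/2}+\sqrt T)$. Take $N=\lceil T^{2/(2+\alpha)}\rceil$. ∎

### A.5 Proof of Theorem 4

Write $I_A(\Sigma)=\Phi_\varnothing(\Sigma)-\Phi_A(\Sigma^A)$. Let $\partial_U$ denote differentiation along a symmetric matrix $U$, and put $E_{jk}=e_je_k^\top+e_ke_j^\top$ for $j\ne k$.

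**Lemma 6.** *Let $i\in A$ and $A'=A\setminus\{i\}$. Suppose that at $\Sigma_0\in\mathcal D$ the optimal sets are exactly $A$ and $A'$, and $\partial_U(I_A-I_{A'})(\Sigma_0)\ne0$.*

*(a) Then $R_T^*(c)=\Omega(\sqrt T)$.*

*(b) If $U_{AA}=0$, then $R_T^*(c)=\Omega(T^{2/3}/(\log T)^{1/3})$, and nonadaptive agents have minimax regret $\Omega(T^{2/3})$.*

*(c) If all rows of $U$ indexed by $A$ vanish, then $R_T^*(c)=\Omega(T^{2/3})$.*

*Proof.* Put $\Sigma_\pm=\Sigma_0\pm\epsilon U$ with $\epsilon$ small. Every set other than $A$ and $A'$ has gap at least $\gamma$ under both instances. Each of $A$ and $A'$ has gap at least $\kappa\epsilon$ under one of them. Hence Lemma 1 applies with $J=\kappa\epsilon$. Even full observation has divergence at most $C\epsilon^2T$, so $\epsilon=T^{-1/2}$ proves (a).

Now let $U_{AA}=0$. Let $F_t$ be the event that subject $t$ receives a test outside $A$, and put $\nu=\sum_tP_+(F_t)$. Then $R^+\ge\gamma\nu$.

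Enlarge the history so that it always records $x_A^{(t)}$, and records all of $x^{(t)}$ on $F_t$. The event $F_t$ is determined by the past and $x_A^{(t)}$, and the law of $x_A^{(t)}$ is the same under both instances. Given $x_A$, the two Gaussian laws of $x_{A^c}$ have means that differ by $O(\epsilon\|x_A\|)$. Their covariances have spectrum in $(a,b)$ and differ by $O(\epsilon)$. By the chain rule,
$$\mathrm{KL}(P_+\|P_-)\le C\epsilon^2\sum_t\mathbb E_+\big[\mathbf 1_{F_t}(1+\|x_A^{(t)}\|^2)\big].\tag{4}$$

Gaussian tails give $\mathbb E(\|x_A\|^2-C\log T)_+\le1/T$ for large $C$. So (4) is $O(\epsilon^2(1+\nu\log T))$. Take $\epsilon=(T\log T)^{-1/3}$. If $\nu\ge1/(\epsilon^2\log T)$, then $R^+\ge\gamma/(\epsilon^2\log T)$. Otherwise the divergence is bounded, and Lemma 1 gives regret $\Omega(T\epsilon)$. Both bounds have order $T^{2/3}/(\log T)^{1/3}$.

For a nonadaptive agent, $F_t$ is independent of $x^{(t)}_A$. In case (c), the conditional means agree, so the term $\|x_A^{(t)}\|^2$ is absent from (4). In either case the divergence is $O(\epsilon^2\nu)$. The same argument with $\epsilon=T^{-1/3}$ gives $\Omega(T^{2/3})$. ∎

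**Lemma 7.** *If $\partial_U(I_A-I_{A'})\ne0$ at some point of $\mathcal D$, then there is a nonempty open set of costs, each of which satisfies the hypothesis of Lemma 6 at some point of $\mathcal D$.*

*Proof.* Take a closed segment in $\mathcal D$, parallel to $U$, on which this derivative is nonzero. Consider the gains $I_{S\cup\{j\}}-I_S$, for $j\notin S$, over the segment. For $j\notin A$, take $c_j$ above their maximum. For $j\in A'$, take $c_j$ below their minimum. Then only $A'$ and $A$ can be optimal on the segment. They tie where $I_A-I_{A'}=c_i$, and these values of $c_i$ fill a nondegenerate interval. If all gains are positive, all these costs can be positive. ∎

**Lemma 8.** *Let $d\ge3$. Suppose that $\partial_UI_A=0$ on $\mathcal D$ for every $A$ and every $U$ whose rows in $A$ vanish. Then the criterion has the form (2).*

*Proof.* Write $K=\Sigma^{-1}$, which ranges over the convex set $b^{-1}I\prec K\prec a^{-1}I$. Let $M(K)=\nabla\Phi_\varnothing(K^{-1})$, with gradients taken in the trace inner product. For $U$ as in the hypothesis, $(\Sigma+tU)^A=\Sigma^A+tU_{A^cA^c}$. The hypothesis therefore reads
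$$M(K)_{A^cA^c}=\nabla\Phi_A\big((K_{A^cA^c})^{-1}\big).\tag{5}$$

Let $\mathcal J$ be the derivative of $M$ at $K$. It is a linear map on symmetric matrices with two properties. First, (5) with $A=\{i\}$ shows that it preserves $\mathcal V_i=\{e_iv^\top+ve_i^\top:v\in\mathbb R^d\}$. Second, it is self-adjoint for the inner product $\langle X,Y\rangle_\Sigma=\operatorname{tr}(X\Sigma Y\Sigma)$, because
$$\langle\mathcal JX,Y\rangle_\Sigma=-\nabla^2\Phi_\varnothing(\Sigma)[\Sigma X\Sigma,\Sigma Y\Sigma].$$

*The map $\mathcal J$ is scalar.* Suppose first that all entries of $\Sigma$, and all the numbers
$$\langle E_{jk},E_{lm}\rangle_\Sigma=2(\Sigma_{jl}\Sigma_{km}+\Sigma_{jm}\Sigma_{kl}),$$
are nonzero. This holds on a dense set. Since $\mathcal V_j\cap\mathcal V_k$ is spanned by $E_{jk}$, each $E_{jk}$ is an eigenvector of $\mathcal J$. No two are orthogonal, so they share an eigenvalue $\lambda(K)$.

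Put $X=(\mathcal J-\lambda(K))e_ie_i^\top$. It lies in $\mathcal V_i$, so $X=e_iv^\top+ve_i^\top$ for some $v$. By self-adjointness, $X$ is orthogonal to every $E_{jk}$. Hence $\Sigma X\Sigma=\sigma w^\top+w\sigma^\top$ is diagonal, where $\sigma=\Sigma e_i$ and $w=\Sigma v$. That is,
$$w_j/\sigma_j+w_k/\sigma_k=0\qquad\text{for all }j\ne k.$$
Since $d\ge3$, this forces $w=0$, and so $X=0$. Thus $\mathcal J=\lambda(K)\,\mathrm{Id}$ on a dense set, and by continuity everywhere.

*Integration.* Now $dM_{11}=\lambda(K)\,dK_{11}$. Since the slices with fixed $K_{11}$ are convex, $M_{11}$ is a function of $K_{11}$ alone, and so is its derivative $\lambda(K)$. Likewise $\lambda(K)$ is a function of $K_{22}$ alone. The pair $(K_{11},K_{22})$ ranges over a square, so $\lambda$ is constant and $M(K)=\lambda K+L$ for a symmetric $L$. Equation (5) becomes $\nabla\Phi_A(\Gamma)=\lambda\Gamma^{-1}+L_{A^cA^c}$, which integrates to (2). ∎

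**Lower bounds.** In each case we give $A$, $i$ and $U$ for Lemma 7, and then apply Lemma 6.

*Type I.* Here $I_{\{1\}}=\lambda\log\Sigma_{11}+\text{const}$, with $\lambda\ne0$. Use $A=\{1\}$, $U=e_1e_1^\top$ and Lemma 6(a).

*Type II.* Here $I_{\{i\}}=\lambda\log\Sigma_{ii}+(\Sigma L\Sigma)_{ii}/\Sigma_{ii}+\text{const}$. Choose a nonzero row $j$ of $L$ and any $i\ne j$. Then $\partial_{E_{ij}}I_{\{i\}}=2(L\Sigma)_{ji}/\Sigma_{ii}$, which is not identically zero on $\mathcal D$. Use $A=\{i\}$, $U=E_{ij}$ and Lemma 6(b).

*Type III.* By Lemma 8, there are $A$ and $U$ such that the rows of $U$ in $A$ vanish and $\partial_UI_A\not\equiv0$. Choose such an $A$ minimal. It is nonempty, since $I_\varnothing=0$. For any $i\in A$, minimality gives $\partial_UI_{A\setminus\{i\}}\equiv0$. Use Lemma 6(c).

**Upper bounds.** Each $r_\Sigma(S)$ is bounded and Lipschitz on the closure of $\mathcal D$. Hence ETC with $\lceil T^{2/3}\rceil$ fully tested subjects gives $O(T^{2/3})$ for every criterion.

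*Type I.* Treat each set $S$ as an arm, where one pull tests $S$ on $d$ subjects. By the Bartlett decomposition, $\log\det\sum x_Sx_S^\top-\log\det\Sigma_{SS}$ is distributed as a sum of logarithms of independent $\chi^2$ variables. Its law does not depend on $\Sigma$ and has a finite fourth moment. Subtracting its known mean gives an unbiased estimate of $\log\det\Sigma_{SS}$, and hence of $\psi_S$. Lemma 2 gives regret $O(\sqrt T)$.

*Type II.* We analyze Algorithm 2 for large $T$. Failure events of probability $O(1/T)$ contribute $O(1)$ to the regret.

Step 1 costs $O(T^{3/5})$. By Bernstein's inequality, with probability $1-O(1/T)$ all estimated values have error $O(T^{-3/10}\sqrt{\log T})$, which is below $T^{-1/4}/2$. Then $\mathcal C$ contains an optimal set, and all its members have gap at most $2T^{-1/4}$. So step 2 costs $O(\sqrt T+n)$.

On the ball $\|z-\xi e_j\|\le1$ we have $\|z\|^2\le2\xi^2+2$. The ball therefore has probability at least $\kappa e^{-\xi^2/a}=\kappa T^{-1/24}$. The expected number of subjects in it is at least $\kappa T^{17/24}$, while $n\le T^{16/24}$. By Chernoff's bound, all quotas are filled with probability $1-O(1/T)$.

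Fix a nonempty $S\in\mathcal C$. Condition on step 1 and on the values of $x_S$ in its batch, and suppose its quotas are filled. These values determine which subjects are selected. The residuals $x-B_Sx_S$ remain independent and centered, with covariance at most $bI$. Hence $Z=B_SZ_{SS}+\Xi$, where $\mathbb E\|\Xi\|^2=O(1/n)$. Also $\|Z_{SS}-\xi I\|\le\sqrt d$, so $\|Z_{SS}^{-1}\|\le2/\xi$. Therefore
$$\mathbb E\|\hat B_S-B_S\|^2=O\big(1/(n\xi^2)\big).$$
Without conditioning on the batch, $\mathbb E\|\hat Q_S-\Sigma_{SS}\|=O(T^{-3/8})$.

Since $B_S$ is bounded and $\hat Q_S$ has spectrum in $[a,b]$, the error in $\psi_S$ is at most
$$C\big(\|\hat B_S-B_S\|+\|\hat B_S-B_S\|^2+\|\hat Q_S-\Sigma_{SS}\|\big).$$
The gap of the committed set is at most twice the largest of these errors. The total regret is thus
$$O\Big(T^{3/5}+n+\frac{T}{\xi\sqrt n}+T^{5/8}\Big)=O\Big(\frac{T^{2/3}}{(\log T)^{1/3}}\Big).\qquad∎$$

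### A.6 Proof of Theorem 5

Given the agent's observations, $x$ has conditional mean $B_Sx_S$, and the best conditional reward is $-\operatorname{tr}\Sigma^S$. Hence the regret equals the regret for the Type II criterion $\Phi_S=\operatorname{tr}$ plus the nonnegative term
$$\sum_t\mathbb E\|y_t-B_{S_t}x^{(t)}_{S_t}\|^2.$$

For the upper bound, run Algorithm 2, whose analysis did not use $d\ge3$. Output $y=x$ on fully tested subjects. Otherwise output $\tilde B_Sx_S$, with $\tilde B_S$ computed from $\tilde\Sigma$. Each later subject is independent of $\tilde\Sigma$, so the extra term is at most
$$T\,\mathbb E\max_S\|\tilde B_S-B_S\|^2\;\mathbb E\|x\|^2=O(T^{2/5}).$$

For the lower bound, let $i$ be a cheapest test, let $j\ne i$, and fix $v\in(a,c_i)$. Define $\Sigma_0$ by
$$(\Sigma_0)_{ii}=c_i-\eta,\qquad(\Sigma_0)_{ij}=(\Sigma_0)_{ji}=\sqrt{\eta(c_i-\eta)},$$
with all other diagonal entries equal to $v$ and all remaining entries zero. Test $i$ lowers the trace by $(\Sigma_0)_{ii}+(\Sigma_0)_{ij}^2/(\Sigma_0)_{ii}=c_i$, so $\varnothing$ and $\{i\}$ tie.

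As $\eta\to0$, $\Sigma_0$ tends to a diagonal matrix in $\mathcal D$, at which each test $k\ne i$ loses $c_k-v>0$. For small $\eta>0$, the optimal sets are therefore exactly $\varnothing$ and $\{i\}$. Finally,
$$\partial_{E_{ij}}I_{\{i\}}(\Sigma_0)=2(\Sigma_0)_{ij}/(\Sigma_0)_{ii}\ne0.$$
Lemma 6(b) gives both lower bounds. ∎
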